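# Bounding Forms and Coefficient Patterns: A Complexity Dichotomy for Integer Linear Inequalities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The *pattern* of a linear inequality is the list of its nonzero coefficients. Fix a finite set Γ of patterns, and consider systems of inequalities with patterns in Γ, the right-hand sides and the bounds on the variables being arbitrary integers written in binary. We prove that, for every Γ, deciding integer feasibility is either polynomial or NP-complete, and we give an explicit criterion for which case holds.

Up to a change of sign there are four polynomial types. Three consist of bounding forms of the kind used in Glover's bound escalation method. The fourth consists of two-variable inequalities whose coefficient ratios are powers of one integer. The polynomial bound for the first type combines a reduction proved here with the algorithm for stochastic games in a recent preprint of Ibsen-Jensen. The rest of the classification is independent of that preprint.

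## 1. Introduction

Glover's bound escalation method [14, 15] is built on the *bounding form*, a system in which each constraint has a single positive coefficient. Such a system is solved by raising lower bounds until every constraint is met. The report [15] develops the one-column case, and it opens and closes with the question of which problem structures suit which methods.

With several columns, raising the bounds can take exponentially many steps, and Lagarias [22] showed that the underlying problem is NP-complete. Two questions remain. Which bounding forms can be solved efficiently? And is there any other kind of constraint that makes integer programming easy?

We answer both questions when a "kind of constraint" means a finite set of permitted coefficient lists, with right-hand sides and bounds left free. The answer depends on the arithmetic of the coefficients as well as on their signs. For a fixed positive integer $a$, systems of inequalities

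$$a w_i-2w_k-2w_l\ge c$$

are NP-complete when $a=3$ and polynomial otherwise. Systems made of $w_i\ge 2w_k+c$ and $3w_i\ge w_k+c$ are polynomial. Systems made of $2w_i\ge 3w_k+c$ and $3w_i\ge 2w_k+c$ are NP-complete.

Section 2 fixes the notation. Section 3 explains the ideas informally, reviews earlier work, and lists the outside results that we use. Section 4 states the classification and the solution procedures, and Section 5 contains the proofs. Section 6 gives examples.

## 2. Notation and Description of the Problem

As in [15], the variables form a row vector $w=(w_1,\dots,w_m)$ and the constraints are columns. We seek a solution of

$$wA\ge c,\qquad 0\le w\le u,\qquad w\text{ integer},\tag{1}$$

where $A,c,u$ have integer entries written in binary. Other lower bounds are obtained by translation, and we use them freely.

A *pattern* is an unordered list of nonzero integers. For a finite set Γ of patterns, IP(Γ) is the problem of deciding whether (1) is feasible, given that the nonzero entries of each column of $A$ form a pattern of Γ. The set −Γ is obtained by changing all signs. The substitution $w\to u-w$ shows that IP(Γ) and IP(−Γ) are equivalent. A variable can be fixed at 0 by its bounds, so any sublist of a pattern may also be used as a constraint.

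We call Γ *bounding* if none of its patterns has two positive entries. A column with exactly one positive entry reads

$$a_jw_i-\sum_{k\ne i}d_{kj}w_k\ \ge\ c_j,\qquad a_j>0,\quad d_{kj}\ge0.\tag{2}$$

Such a column, or its pattern, is *headed*, and $w_i$ is its *head*. Its *gains* are the nonzero numbers $d_{kj}/a_j$. In contrast to [15], several columns may have the same head.

Finally, $H(\Gamma)$ is the group of positive rationals $\gamma$ such that both $\gamma$ and $1/\gamma$ are products of gains of Γ. Repeated factors and the empty product are allowed.

## 3. An Outline of the Approach

**3.1. Escalation.** Let Γ be bounding and let (1) be feasible. The nonnegative integer solutions of the columns (2) are closed under componentwise minimum (compare [8]), so there is a least one, $w^*$. The other constraints of (1) survive any decrease of $w$. Hence $w^*$ solves (1), and it minimizes every objective with nonnegative costs.

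A *pass of escalation* replaces all the $w_i$ simultaneously by

$$\max\Big\{w_i,\ \max_j\Big\lceil\Big(c_j+\sum_k d_{kj}w_k\Big)\Big/a_j\Big\rceil\Big\},$$

where $j$ runs over the columns with head $w_i$. Started at any integer vector between $0$ and $w^*$, the passes increase to $w^*$.

**3.2. The role of the gains.** If no column amplifies a change in its inputs, the system resembles the optimality equations of a stochastic game. If no column attenuates a change, an increase that travels once around a cycle must travel around it forever. The difficulty arises when both effects occur, for a quantity can then be shrunk, rounded, and enlarged again.

If some column also adds two inputs, these rounding errors can be combined into a cosine wave, and cosine waves encode graph coloring. If no column adds, what matters is the cycles whose gains multiply to exactly 1. They are harmless when their gains are powers of one integer. Otherwise they let us constrain the digits of a number in two coprime bases.

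**3.3. Relation to earlier work.** Schaefer's theorem [25] is the model for classifications of this kind. Over the integers, Bodirsky, Martin and Mottet [5] classify constraints definable from the order, and Jonsson and Lööw [20] treat several families of linear constraints. The closest classification is that of Kimura and Makino [21]. It prescribes the signs of the coefficients and leaves their magnitudes free, so bounding forms appear there as one class, weakly NP-hard and solvable in pseudopolynomial time. See also [16, 22] for two-variable systems and [7] for bound propagation. We know of no earlier classification by the coefficients themselves.

Two of the polynomial cases below are known. Type II is the Bellman–Ford principle for expansive systems, as in Gawlitza and Seidl [13]. Type IV with $p=1$ is due to Jaffar, Maher, Stuckey and Yap [19].

Several techniques are borrowed. Our reduction of type IV to type III is the limited backtracking of [11, 3], with bisection. The exact elimination in Lemma 1 is that of Pugh [24]. Deppert, Jansen and Klein [9] showed that congruences with interval remainders are hard in general and easy when the moduli form a divisibility chain; Theorems 4 and 6 reflect the same contrast.

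Escalation on a graph Laplacian is chip-firing. Its halting problem is NP-complete for directed graphs [12, 4], and Hujter, Kiss and Tóthmérész [17] placed the Eulerian case, which is of type I, in NP ∩ coNP. The subtraction of a set in the proof of Theorem 2 comes from Dhar's burning test [10].

**3.4. Results taken from the literature.** Besides linear programming and the NP-completeness of 3-SAT, subset sum and 3-coloring, we use three facts.

**(F1) Stochastic games.** A turn-based discounted game is a system of equations

$$\xi_i=\operatorname*{opt}_{e\in E_i}\Big(r_e+\mu\sum_kp_{ek}\xi_k\Big)$$

with finite sets $E_i$ and rational data in binary. Here $0<\mu<1$, $p_{ek}\ge0$, $\sum_kp_{ek}\le1$, and "opt" is max for some $i$ and min for the others. The system has a unique solution, which is rational of polynomial length.

Ibsen-Jensen [18] approximates this solution to any prescribed additive error in deterministic polynomial time, even for concurrent games. Scaling the rewards and using continued fractions then gives it exactly. This recent preprint is used only for type I. The earlier algorithm of [23], with the reductions of [1], would give quasipolynomial time there.

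**(F2) Linear forms in logarithms** [2]. For each finite set of positive rationals there is a computable integer $C$ such that every product $\gamma\ne1$ of at most $m$ of them, repetitions allowed, satisfies $\min(\gamma,1/\gamma)\le1-(m+1)^{-C}$.

**(F3) Bohr's uniqueness theorem** [6]. Let $\varphi$ be a uniform limit of continuous periodic real functions. Then the mean value of $\varphi(s)e^{-\mathrm i\omega s}$ over the real line exists for every $\omega$. If $\varphi$ is not constant, this mean is nonzero for some $\omega>0$.

## 4. The Classification

We distinguish four types of pattern sets.

- **Type I.** Γ is bounding, and the gains of each headed pattern sum to at most 1.
- **Type II.** Γ is bounding, and every gain is at least 1.
- **Type III.** Γ is bounding, each headed pattern has at most one gain, and $H(\Gamma)=\{p^t:t\in\mathbb Z\}$ for some integer $p\ge1$.
- **Type IV.** Every pattern has at most two entries, and there is an integer $p\ge1$ such that $|a/b|\in\{p^t:t\in\mathbb Z\}$ for every pattern $(a,b)$ of Γ.

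**Theorem 1.** *Let Γ be a finite set of patterns. If Γ or −Γ is of type I, II, III or IV, then IP(Γ) is solvable in polynomial time, the bound for type I relying on (F1). In every other case IP(Γ) is NP-complete. When Γ is of type I, II or III, the least solution of a feasible instance is found in polynomial time.*

We now specify the procedures.

### Procedure I

Put $w_0=y_0=0$ and $d_{0j}=a_j-\sum_{k\ge1}d_{kj}\ge0$. Then (2) becomes

$$\sum_k d_{kj}(w_i-w_k)\ge c_j,$$

where $k$ now runs over $\{0,\dots,m\}\setminus\{i\}$. Let $a$ be the largest of 1 and the $a_j$, and let $U$ be the largest of 1 and the $u_i$. Put $\eta=1/(2ma)$. Choose a rational $\mu\in(0,1)$ of polynomial length with $\mu^{-3}-1\le\eta/(2aU)$.

For each of the $m^2$ pairs $(i,k)$ we keep a finite set $S_{ik}$ of integers, and define

$$f_{ik}(t)=\min\Big\{t,\ \min_{s\in S_{ik}}\max\Big\{s,\ s+1-\frac{s+1-t}{\eta}\Big\}\Big\},$$

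$$\Phi_i(y)=\max\Big\{0,\ \max_j\Big[y_i+\frac{\eta}{a_j}\Big(c_j-\sum_kd_{kj}f_{ik}(y_i-y_k)\Big)\Big]\Big\}.$$

Here $j$ runs over the columns with head $w_i$. The function $f_{ik}$ imitates rounding down on the unit intervals recorded in $S_{ik}$.

1. Let all $S_{ik}$ be empty.
2. Solve $y=\mu^3\Phi(y)$.
3. If $\lceil y\rceil$ solves (1), return it. Otherwise, if some $y_i>U$ or Step 2 has been performed $m^2+1$ times, declare (1) infeasible.
4. Add $\lfloor y_i-y_k\rfloor$ to $S_{ik}$ for every pair, and return to 2.

### Procedure II

Perform $m$ passes of escalation from $w=0$. Return the result if it solves (1), and otherwise declare (1) infeasible.

### Procedure III

An inequality $aw_i\ge dw_k+c$ with $a,d>0$ is an *arc* from $k$ to $i$. Its gain is $d/a$, and its *map* is $x\mapsto\lceil(dx+c)/a\rceil$. We always divide by $\gcd(a,d)$ and round the constant up, which leaves the map unchanged on the integers.

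Choose $J$ so that every gain of Γ lying in $H(\Gamma)$ equals $p^t$ with $|t|\le J$. Call an arc *harmonic* if its gain is $p^t$ with $|t|\le mJ$. Put $K=3m(m+1)^C$, with $C$ given by (F2) for the gains of Γ.

1. Repeat the following $m$ times. For every two harmonic arcs $k\to i\to l$, form the arc $k\to l$ by eliminating $w_i$, and adjoin it if it is harmonic. Among arcs with the same ends and gain, keep only the strongest.
2. By linear programming, find the least real $y\ge0$ that satisfies all headed columns and all adjoined arcs. If there is none, declare (1) infeasible.
3. Starting at $\lceil y\rceil$, perform $3m\,(2m(K+1)+1)$ passes of escalation with the maps of all the arcs. Return the result if it solves (1), and otherwise declare (1) infeasible.

### Procedure IV

Absorb the one-variable columns into the bounds. Describe an integer box by $x_i^+\le w_i\le-x_i^-$. Call the box *consistent* if it is nonempty and if, for every column $a\sigma w_i+b\tau w_k\ge c$ with $a,b>0$ and signs $\sigma,\tau$,

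$$a x_i^{\sigma}-b x_k^{-\tau}\ge c,\qquad b x_k^{\tau}-a x_i^{-\sigma}\ge c.\tag{3}$$

1. Replace the box $[0,u]$ by its largest consistent subbox. If there is none, declare (1) infeasible.
2. If the box is a point, return it.
3. Bisect the range of a variable that is not fixed. If neither half has a consistent subbox, declare (1) infeasible. Otherwise take the largest consistent subbox of a half that has one, and return to 2.

## 5. Lemmas, Theorems, and Proofs

Theorems 2–5 justify the procedures. Theorems 6 and 7 give the hardness results.

**Theorem 2.** *For Γ of type I, Procedure I is correct and returns $w^*$ when (1) is feasible. Apart from polynomial work, it consists of solving at most $m^2+1$ turn-based discounted games of polynomial size.*

*Proof of Theorem 2.* Substitution shows that $y=\mu^3\Phi(y)$ is equivalent to the game

$$\xi_{iks}=\mu\min\{y_i-\eta s,\ y_k+(1-\eta)(s+1)\}\qquad(s\in S_{ik}),$$

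$$\xi_{ik}=\max\Big\{\mu^2\big((1-\eta)y_i+\eta y_k\big),\ \max_s\mu\,\xi_{iks}\Big\},$$

$$y_i=\max\Big\{0,\ \max_j\Big[\mu^3\eta\,\frac{c_j}{a_j}+\mu\sum_k\frac{d_{kj}}{a_j}\,\xi_{ik}\Big]\Big\}.$$

Indeed, the first two lines give $\xi_{ik}=\mu^2(y_i-\eta f_{ik}(y_i-y_k))$. These formulas also show that $\mu^3\Phi$ is a monotone contraction in the maximum norm. Every recorded $s$ has $|s|\le U$, so the games have polynomial size.

Any vector returned solves (1). We may therefore assume that (1) is feasible, and must show that $w^*$ is returned. The functions $f_{ik}$ have three properties:

- $f_{ik}(t)\le t$ for all $t$;
- $f_{ik}(t)=t$ for integer $t$;
- $f_{ik}(t)\le s$ if $s\in S_{ik}$ and $t\le s+1-\eta$.

By the second, $0\le\Phi(w^*)\le w^*$. Iterating $\mu^3\Phi$ from $w^*$ therefore gives $0\le y\le w^*\le u$. Since $\Phi_i(y)-y_i=(\mu^{-3}-1)y_i$, the choice of $\mu$ yields

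$$\sum_kd_{kj}f_{ik}(y_i-y_k)\ge c_j-\tfrac12\tag{4}$$

for every headed column.

Say that the pair $(i,k)$ is *settled* if $w_i^*-w_k^*-1\in S_{ik}$. We show that if $\lceil y\rceil\ne w^*$, then Step 4 settles a new pair. As there are only $m^2$ pairs, this will prove the theorem.

Let $h=w^*-y$. Then $h\ge0$, $h_0=0$ and $\max h\ge1$. List $h_0,\dots,h_m$ in decreasing order, and let $T$ be the set of indices preceding the first gap of size at least $\eta$. Such a gap exists because $m\eta<1$.

On $T$ the values of $h$ are positive and differ by less than $m\eta$. Hence $0\notin T$, and $w_i^*\ge1$ for $i\in T$. Subtract 1 from $w^*$ on $T$. By minimality, the result violates a headed column $j$, whose head $i$ must lie in $T$. With $\delta_k=w_i^*-w_k^*$, this says

$$\sum_{k\in T}d_{kj}\delta_k+\sum_{k\notin T}d_{kj}(\delta_k-1)\le c_j-1.\tag{5}$$

Now $y_i-y_k=\delta_k-h_i+h_k$. For $k\in T$ this gives $f_{ik}(y_i-y_k)<\delta_k+m\eta$. Since $am\eta=\frac12$, comparison of (4) and (5) produces an index $k\notin T$ with

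$$\delta_k-1<f_{ik}(y_i-y_k)\le y_i-y_k\le\delta_k-\eta.$$

By the third property of $f_{ik}$, the integer $\delta_k-1$ is not in $S_{ik}$. It equals $\lfloor y_i-y_k\rfloor$, so Step 4 adds it. ∎

*Remark 1.* This proof does not use the finiteness of Γ. For type I the coefficients may be part of the input. The same holds for type II.

**Theorem 3.** *For Γ of type II and (1) feasible, $m$ passes of escalation from 0 reach $w^*$.*

*Proof of Theorem 3.* Let $w^t$ be the vector after $t$ passes. Suppose that a column raises $w_i$ to $w_i^t$ in pass $t\ge2$. Then some input $w_k$ of that column rose in pass $t-1$. Its gain is at least 1, so

$$w_i^*-w_i^t\ \ge\ w_k^*-w_k^{t-1}.$$

Tracing back, we obtain indices $i_1,\dots,i_t$ such that variable $i_s$ rises in pass $s$ and $w^*_{i_s}-w^s_{i_s}$ is nondecreasing in $s$. A repeated index would make this difference strictly smaller at its later occurrence. Thus the indices are distinct, and $t\le m$. ∎

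**Theorem 4.** *For each fixed Γ of type III, Procedure III runs in polynomial time and returns $w^*$ when (1) is feasible.*

We prepare the proof with two lemmas, assuming throughout that (1) is feasible. Every adjoined arc is then satisfied by $w^*$, and $y\le w^*$.

A *chain* is a sequence of pairs $(i_0,v_0),\dots,(i_N,v_N)$ with integer values $v_t$, together with arcs $i_{t-1}\to i_t$. We require that the map of each arc send $v_{t-1}$ to at least $v_t$, and that the values at successive occurrences of any one index increase strictly.

The gain of a chain is the product of the gains of its arcs. A *closed part* is a run of consecutive pairs that begins and ends at the same index. A chain is *flat* if all its closed parts have gain 1. A *shortcut* is a subsequence with the same ends that forms a chain in the enlarged system, each arc having the gain of the part it replaces.

In a flat chain, the gain from the start to an occurrence of an index depends only on that index. We call it the *level* of the index. It follows that every part of a flat chain has the same gain as a simple path formed from its arcs, and such a path has fewer than $m$ arcs.

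**Lemma 1.** *A flat chain of original arcs has a shortcut with at most $3m-1$ arcs.*

*Proof of Lemma 1.* An arc lying in a closed part has its gain in $H(\Gamma)$, because that part has gain 1. So no index occurs on both sides of an arc whose gain is outside $H(\Gamma)$. There are at most $m-1$ such arcs, and they separate at most $m$ stretches. It suffices to shorten each stretch to at most two arcs.

Elimination between two consecutive harmonic arcs gives exactly the composition of their maps in two cases. If the first gain is at least 1, it is an integer, and the first map involves no rounding. If the second gain is at most 1, it is the reciprocal of an integer $a$, and we use

$$\lceil(\lceil z\rceil+c)/a\rceil=\lceil(z+c)/a\rceil .$$

Order the indices of the stretch by decreasing level. In round $s$ of Step 1, if more than two arcs remain, delete all interior occurrences of the $s$-th index.

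No two of these occurrences are adjacent. If they were, we would have a valid arc $w_i\ge w_i+c$ with $c>0$, contrary to feasibility. Each of them has an interior neighbor, whose level is no greater. Hence its incoming gain is at least 1 or its outgoing gain is at most 1, and the elimination is exact. The new arc has the gain of a simple path in the stretch, so it is harmonic. This arc, or a stronger one, is therefore present after round $s$.

After $m$ rounds at most two arcs remain. ∎

**Lemma 2.** *Suppose that a chain of original arcs is not flat, but becomes flat when its last arc is removed. Then some pair $(i,v)$ of the chain, other than the first, satisfies $v\le y_i+K$ or $v\ge w_i^*-K$.*

*Proof of Lemma 2.* The chain ends with a closed part of gain $\gamma\ne1$. This part is a flat chain followed by one arc. Thus $\gamma$ is a product of at most $m$ gains of Γ, and by Lemma 1 the part has a shortcut $(i_0,v_0),\dots,(i_N,v_N)$ with $N\le3m$.

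Let $\pi_s$ be the gain from position 0 to position $s$ of the shortcut. Choose $z\in\{1,\dots,N\}$ to minimize $\pi_z$. Let $\Psi$ be the composition of the $N$ maps, taken cyclically from position $z$ back to position $z$. The maps are monotone and $v_N>v_0$, so $\Psi(v_z)\ge v_z$.

Without rounding, $\Psi$ would be an affine map $x\mapsto\gamma x+c$. A rounding error at position $s$ is multiplied by $\pi_z/\pi_s\le1$ if $s\le z$, and by $\gamma\pi_z/\pi_s\le\gamma$ if $s>z$. Therefore

$$v_z\le\gamma v_z+c+3m\max(1,\gamma).$$

Both $x=y_{i_z}$ and $x=w^*_{i_z}$ satisfy $x\ge\gamma x+c$. Subtraction gives

$$(1-\gamma)(v_z-x)\le3m\max(1,\gamma).$$

Take the first value of $x$ if $\gamma<1$ and the second if $\gamma>1$, and apply (F2). ∎

*Proof of Theorem 4.* Only polynomially many arcs are kept. Each round or pass lengthens the numbers by a polynomial number of bits, so the running time is polynomial.

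Imagine escalating from $\lceil y\rceil$ to $w^*$ with the original arcs, one increase at a time. Fix $i$ and trace the causes of its final value backward. We obtain a chain from some $(k,\lceil y_k\rceil)$ to $(i,w_i^*)$. Its pairs are distinct, and each value lies between the corresponding components of $y$ and $w^*$. Hence at most $2m(K+1)$ of its pairs satisfy the conclusion of Lemma 2.

Cut the chain into pieces by repeatedly removing the shortest initial part that is not flat. By Lemma 2 there are at most $2m(K+1)$ such pieces, followed by one flat piece. By Lemma 1 each piece has a shortcut with at most $3m$ arcs. Each pass of Step 3 advances at least one arc along the combined shortcut. So Step 3 brings $w_i$ up to $w_i^*$, which it never exceeds. ∎

**Theorem 5.** *For each fixed Γ of type IV, Procedure IV is correct and runs in polynomial time.*

*Proof of Theorem 5.* The inequalities (3), together with $-x_i^+-x_i^-\ge0$, form a bounding system whose gains are powers of $p$. This system is of type III. Its least solution within given bounds is the largest consistent subbox, which Theorem 4 therefore computes. There are $O(m\log(U+1))$ bisections, and a one-point box is consistent exactly when the point is a solution.

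Suppose that (1) has a solution $w$. We claim that every consistent subbox of $[0,u]$ contains a solution. Move each $w_i$ to the nearest point of its range in the box. Consider one column, which after changes of sign reads $aw_i+bw_k\ge c$. If neither variable decreases, it still holds. If $w_i$ decreases, it lands at the top of its range, while $w_k$ is at least the bottom of its own range. The column then holds by (3). The case of $w_k$ is symmetric.

Thus one half of the current box always contains a solution, and hence a consistent subbox. The procedure cannot wrongly declare infeasibility. ∎

We turn to hardness. Auxiliary variables are always given bounds of polynomial length, wide enough to contain their intended values.

A *link of gain* $\gamma$ from $x$ to $x'$ is a sequence of two-variable inequalities available from Γ,

$$z_t\ge g_tz_{t-1}\quad(t=1,\dots,r),\qquad z_0=x,\quad z_r=x',\quad g_t>0,\quad\prod_t g_t=\gamma.$$

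Each intermediate $z_t$ is a new variable or the negative of a new variable. Links placed in series multiply their gains.

**Theorem 6.** *Suppose that Γ provides links of gains $a/b$ and $b/a$, where $a,b>1$ are coprime integers. Then IP(Γ) is NP-hard.*

*Proof of Theorem 6.* Join $x$ to $x'$ by the first link, and $x'$ back to $x$ by the second. The total gain is 1, so every inequality must hold with equality. Let $q$ be the least common denominator of the partial products around this cycle. We have then expressed exactly the relation

$$R(x,x'):\qquad x\in q\mathbb Z,\quad x'=(a/b)x.$$

The relations $R(x_0,x_1),\dots,R(x_j,x_{j+1})$ have precisely the solutions with $x_0=qb^jt$ and $x_j=qa^jt$, for integer $t$. Also, for $x\in q\mathbb Z$ and integer $c$, the two links in series express $x'\ge x+c$ once a constant is put into the last inequality.

Measure the principal variables in units of $q$. We can now impose difference inequalities, and we can impose divisibility by $a^j$ or by $b^j$ with $O(j+1)$ columns. For such a modulus $M$, we can exclude the residue of a variable $X$ from an interval $[e,f]\subseteq[0,M-1]$. To do so, introduce a multiple $Y$ of $M$ with

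$$f+1\le X-Y\le e-1+M.$$

Let positive integers $s_1,\dots,s_n$ and $S$ be an instance of subset sum. Let $B$ be the least power of $b$ exceeding $S+\sum s_i$, and let $D$ be the least power of $a$ exceeding $B$. Since $D$ and $B$ are coprime, there are integers $0<\xi_i<B$ with

$$\xi_iD^{i-1}\equiv s_i\pmod B.$$

Require $0\le X<D^n$. Require the $i$-th digit of $X$ in base $D$ to be $0$ or $\xi_i$, which excludes at most two intervals modulo $D^i$. Finally require $X\equiv S\pmod B$.

A solution is a number $X=\sum_{i\in I}\xi_iD^{i-1}$ with $\sum_{i\in I}s_i\equiv S\pmod B$. By the size of $B$, this congruence is an equality. The construction has polynomial size. ∎

**Theorem 7.** *Suppose that Γ has a gain $\beta<1$, a headed pattern whose gains sum to $\alpha>1$, and a headed pattern with at least two gains. Then IP(Γ) is NP-hard.*

Here the gains need not multiply to exactly 1 around any cycle, so we work with approximations. Regard a headed column as a *gate*, whose output is the least integer value it permits for the head. A *circuit* is an acyclic system of gates, each with a new head. Any integer may be added to an output by changing a right-hand side. Three operations are available:

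$$g(x)=\lceil\beta x\rceil,\qquad h(x)=\lceil\alpha x\rceil,\qquad (x,x')\mapsto\lceil\gamma_1x+\gamma_2x'\rceil,$$

where $\gamma_1,\gamma_2>0$ are fixed.

The gate $h$ may need several distinct variables carrying the same input. We use it only in compositions $h^l\circ g^k$ with $k\ge1$. There we make the required number of copies of the last gate $g$ and of every gate $h$.

The *linear part* of a circuit is the function it would compute without rounding.

**Lemma 3.** *Fix $d$. Given rationals $\mu_1,\dots,\mu_d\in[2^{-N},2^N]$, one can construct in polynomial time a circuit of $O(N^2)$ gates with linear part $\sum_j\mu_j'x_j$, where $|\mu_j'/\mu_j-1|\le2^{-N}$. On all integer inputs, its output differs from its linear part by at most $2^{O(N^2)}$.*

*Proof of Lemma 3.* Every interval $(\nu/\alpha,\nu]$ with $\nu>0$ contains a number $\beta^k\alpha^l$ with $k\ge1$ and $k+l=O(1+|\log\nu|)$. Call such a number elementary. It is the multiplier of the linear part of $h^l\circ g^k$.

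To approximate one multiplier $\mu$, choose an elementary $\nu$ with $\mu/(2\alpha)<\gamma_1\nu\le\mu/2$, and put $\bar\mu=(\mu-\gamma_1\nu)/\gamma_2$. Feed the two-input gate with the circuit for $\nu$ and with a circuit approximating $\bar\mu$. A relative error $e$ for $\bar\mu$ becomes a relative error of at most $(1-1/(2\alpha))e$ for $\mu$.

Recurse to depth $O(N)$, ending with an elementary approximation. The target changes by a bounded factor at each level, so each level uses $O(N)$ gates.

For $d$ inputs, join $d$ such circuits by $d-1$ two-input gates, first correcting the targets for the fixed gains of those gates. The last assertion holds because each gate multiplies earlier errors by at most a constant and adds less than 1. ∎

For integers $y$ let $G(y)=\lfloor y/\beta\rfloor$, and define

$$\tau_k(y)=\beta^kG^k(y),\qquad\kappa_l(y)=\alpha^{-l}h^l(y).$$

For real $v$ put

$$F_{kl}(v)=\kappa_l\big(\min\{y\in\mathbb Z:\tau_k(y)\ge v\}\big).$$

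For integer $x$ we have $g(x)\le y$ exactly when $x\le G(y)$. Consequently

$$h^l(g^k(x))=\alpha^lF_{kl}(\beta^kx).\tag{6}$$

**Lemma 4.** *There are rationals $\rho,P,\eta>0$ and $c$, an integer $r$, and finitely many rationals $s_j$ and $p_j>0$, all depending only on $\alpha$ and $\beta$, with the following property. If $k,l\ge r$, $v$ is real, and $|v_j-v-s_j|\le\eta$ for all $j$, then*

$$\Big|\sum_jp_jF_{kl}(v_j)-v-c-\rho\cos\frac{2\pi v}{P}\Big|\le\frac{\rho}{16}.$$

*Proof of Lemma 4.* The functions $\tau_k$ and $\kappa_l$ are nondecreasing, $\tau_0$ and $\kappa_0$ are the identity, and

$$0\le\tau_k-\tau_{k+1}\le\beta^{k+1},\qquad0\le\kappa_{l+1}-\kappa_l\le\alpha^{-l-1}.$$

Hence $F_{kl}$ is nondecreasing, and $F_{kl}(v)-v$ is bounded uniformly in $k,l,v$. Write $F_r=F_{rr}$. The same estimates give numbers $\varepsilon_r\to0$ such that

$$F_r(v-\varepsilon_r)-\varepsilon_r\le F_{kl}(v)\le F_r(v+\varepsilon_r)+\varepsilon_r\qquad(k,l\ge r).\tag{7}$$

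Let $q$ be a positive integer for which $q\alpha$ and $q/\beta$ are integers. Then $\tau_r(y)-y$ and $\kappa_r(y)-y$ have period $q^r$, and so does $F_r(v)-v$. Moreover $F_r=0$ on $(-1,0]$, because $\tau_r(0)=\kappa_r(0)=0$ and $\tau_r(-1)\le-1$.

Define

$$\varphi_r(v)=2\int_0^{1/2}F_r(v+s)\,ds-v.$$

These functions are periodic and have a common Lipschitz constant. By (7) they converge uniformly. Their limit equals $-v$ on $[-1,-\frac12]$, so it is not constant. By (F3) it has a Fourier coefficient $z\ne0$ at some frequency $\omega>0$.

The corresponding coefficients $z_r$ of $\varphi_r$ tend to $z$. Fix $r$ so large that $\rho=|z_r|\ge|z|/2$ and $\varepsilon_r\le\eta:=\rho/200$. Since $z_r\ne0$, the number $\omega q^r$ is a multiple of $2\pi$. Thus $P=2\pi/\omega$ is rational.

Average $\varphi_r(v+s)+v+s$ over $0\le s\le q^r$ with the probability density $q^{-r}(1+\cos(\omega s+\arg z_r))$. Together with the definition of $\varphi_r$, this gives a probability measure $\nu$ of bounded support and a constant $c$ such that

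$$\int F_r(v+s)\,d\nu(s)=\Psi(v):=v+c+\rho\cos\omega v.$$

The left side is nondecreasing in $v$. Hence $\rho\omega\le1$, and $\Psi$ has Lipschitz constant at most 2.

Move the mass of $\nu$ by distances at most $\eta$ onto finitely many rationals $s_j$, with masses $p_j$. By (7) and monotonicity,

$$\Psi(v-3\eta)-\eta\le\sum_jp_jF_{kl}(v_j)\le\Psi(v+3\eta)+\eta.$$

The error is therefore at most $7\eta=7\rho/200<\rho/16$.

This leaves room to replace $c$ and $\rho$ by nearby rationals, $\eta$ by a smaller positive rational, and the $p_j$ by nearby positive rationals with sum 1. The last change has a uniformly small effect because $F_{kl}(v_j)-v$ is bounded. ∎

*Proof of Theorem 7.* We reduce from 3-coloring of a graph with vertices $1,\dots,n$. Put $\lambda_i=300^{i-1}$. A *test* is a pair $(\lambda,\theta)$, and its value at a real number $t$ is $\cos2\pi(\lambda t+\theta)$. We use the test $(3\lambda_i,\frac12)$ for each vertex $i$, and the test $(|\lambda_i-\lambda_{i'}|,0)$ for each edge $ii'$.

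(a) *If all tests are negative at some $t$, the graph is 3-colorable.* The vertex tests place each $\lambda_it$ within $\frac1{12}$ of one of $0,\frac13,\frac23$ modulo 1, and this defines a coloring. An edge whose ends had the same color would have test value greater than $\frac12$.

(b) *If the graph is 3-colorable, all tests are below $-\frac38$ on some subinterval of $[0,1]$ of length $300^{-n-1}$.* Given colors $\chi_i\in\{0,1,2\}$, start the interval at $\sum_i\chi_i/(3\lambda_i)$. Throughout the interval, $\lambda_it$ is within $\frac1{300}$ of $\chi_i/3$ modulo 1. The vertex tests are then below $-0.99$, and the edge tests are below $-0.47$.

We now implement the tests. Integers $N$ and $k$ will be chosen below, and $l$ is determined by $1\le\alpha^l\beta^k<\alpha$. Take an integer variable $W$ with $0\le W\le\beta^{-k}$, and write $t=\beta^kW$. For a test $(\lambda,\theta)$, put $v=P(\lambda t+\theta)$ and build the following circuit.

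1. For each $j$, apply to $W$ the circuit of Lemma 3 for the multiplier $P\lambda$, and add $\lfloor\beta^{-k}(P\theta+s_j)\rfloor$. Call the output $x_j$, and put $v_j=\beta^kx_j$.
2. Apply $h^l\circ g^k$ to each $x_j$. By (6) the output is $\alpha^lF_{kl}(v_j)$.
3. Combine these outputs by Lemma 3 with multipliers $p_j/(P\lambda\alpha^l\beta^k)$, and add $\lfloor\beta^{-k}(\rho/4-c-P\theta)/(P\lambda)\rfloor$. Call the result $V$.

All multipliers in Steps 1 and 3 lie between $2^{-O(n)}$ and $2^{O(n)}$, whatever $k$ may be. The rounding errors in these steps are therefore at most a number $E=2^{O(N^2)}$ that does not depend on $k$. Put

$$\Delta=\lambda\big(2^{-N}+\beta^k(E+1)\big).$$

Choose first $N=O(n)$ and then $k=O(n^2)$, so that $k,l\ge r$ and $\Delta$ is below a sufficiently small constant for every test. Then $|v_j-v-s_j|=O(\Delta)$, which we may take to be at most $\eta$. Since $F_{kl}(v_j)=O(\lambda)$ and $P\lambda\beta^kW=v-P\theta$, we also have

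$$P\lambda\beta^k(V-W)=\sum_jp_jF_{kl}(v_j)-v-c+\frac\rho4+O(\Delta).$$

Lemma 4 now gives

$$\Big|P\lambda\beta^k(V-W)-\rho\Big(\cos2\pi(\lambda t+\theta)+\frac14\Big)\Big|<\frac\rho8.\tag{8}$$

In each test circuit, make $W$ itself the head of the last gate. All gates are monotone, so for a given $W$ the columns can be satisfied exactly when $W\ge V$ for every test.

By (8), $W\ge V$ implies that the test is negative at $t$. Conversely, $W\ge V$ holds whenever the test is below $-\frac38$. We may assume that $\beta^k\le300^{-n-1}$, so the interval in (b) contains an admissible $t$. By (a) and (b), the system is feasible exactly when the graph is 3-colorable. It has polynomial size. ∎

*Proof of Theorem 1.* The polynomial cases follow from Theorems 2–5 and (F1). IP(Γ) is always in NP. Suppose now that neither Γ nor −Γ is of any of the four types.

We first note a fact about groups of positive rationals. If every element is an integer or the reciprocal of one, the group is trivial or is generated by its least element above 1. So any group that does not consist of the powers of one integer contains a fraction $a/b$ with $a,b>1$ coprime.

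*Case 1: Γ or −Γ is bounding.* We may assume that Γ is. As it is not of type II, it has a gain below 1. As it is not of type I, it has a headed pattern whose gains sum to more than 1. If some headed pattern has at least two gains, Theorem 7 applies. Otherwise, since Γ is not of type III, the group $H(\Gamma)$ contains a fraction $a/b$ as above. Both $a/b$ and $b/a$ are products of gains, so Theorem 6 applies.

In the remaining cases, some pattern has two positive entries and some pattern has two negative entries.

*Case 2: some pattern has at least three entries.* On 0–1 variables, take a right-hand side one greater than the minimum of the left side. The inequality is then the clause whose literals have the signs of the coefficients. We obtain the clauses $x\vee x'$ and $\neg x\vee\neg x'$, which together define negation. We also obtain a clause with three literals. These express 3-SAT.

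*Case 3: every pattern has at most two entries.* Let $\gamma$ be the ratio of the entries of any pattern with two positive entries, and let $\delta$ be that of any pattern with two negative entries. These patterns give

$$-z\ge\delta^{\pm1}x,\qquad x'\ge\gamma^{\pm1}(-z).$$

Hence there are links of all four gains $\gamma^{\pm1}\delta^{\pm1}$, and so of gains $\gamma^{\pm2}$ and $\delta^{\pm2}$.

A pattern with mixed signs and gain $g$ is itself a link of gain $g$. It can also be written as $-z'\ge g^{-1}(-z)$. Inserting this between the two inequalities above gives a link of gain $\gamma\delta/g$, and therefore one of gain $1/g$.

Thus the square of every element of the group generated by all the absolute ratios is the gain of a link. Since Γ is not of type IV, this group contains a fraction $a/b$ as above. Theorem 6 applies with $a^2/b^2$. ∎

## 6. Example Problems and Comments

**Example Problem 1.** Let Γ consist of the single pattern $(a,-d,-e)$, where $a>0$ and $0<d\le e$. It is of type II when $a\le d$, and of type I when $a\ge d+e$. For

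$$d<a<d+e$$

the problem is NP-complete. In particular, systems made only of inequalities $2w_i-w_k-2w_l\ge c$ and bounds are NP-complete.

**Example Problem 2.** Suppose that all inequalities have the form $w_i\ge gw_k+c$, with $g$ taken from a fixed set.

| Permitted gains | Generators of $H(\Gamma)$ | IP(Γ) |
|---|---|---|
| 2, 1/3 | 1 | polynomial |
| 2, 1/2, 3 | 2 | polynomial |
| 6, 1/6 | 6 | polynomial |
| 3/2, 2/3 | 3/2 | NP-complete |
| 2, 3, 1/6 | 2 and 3 | NP-complete |

In the last row, any two of the three gains give a polynomial problem.

**Example Problem 3.** Write $w_2=2w_1$ and $w_2=2w_3+1$ as four inequalities. Plain escalation raises the variables by bounded amounts until an upper bound is exceeded, which can take exponentially many passes. The first round of Procedure III eliminates $w_2$ and obtains $w_1\ge w_3+1$ and $w_3\ge w_1$. Step 2 then detects infeasibility.

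The criterion of Theorem 1 can be checked mechanically. The group $H(\Gamma)$ is generated by the gains that occur in some product equal to 1, and these are found by linear programming on their prime exponents.

The theorem has three limits. First, the degree of the polynomial for type III depends on Γ through (F2), and it may be very large. Second, the hardness proofs use the freedom to fix variables by their bounds. Third, the classification concerns feasibility. It extends to minimization with nonnegative costs when Γ is bounding, but not in general: the pattern $(1,1)$ is of type IV and already expresses minimum vertex cover.
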